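\documentclass[11pt]{amsproc}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\est}{\underline{G}}
\newcommand{\LW}{\mathcal{W}}
\newcommand{\kc}{\kappa_{\mathsf c}}
\newcommand{\gc}{\gamma_{\mathsf c}}
\newcommand{\ks}{\kappa_{\mathsf{sc}}}
\newcommand{\gs}{\gamma_{\mathsf{sc}}}
\newcommand{\half}{\lfloor H/2\rfloor}

\title[A short analysis of EXOTIC]{A Short Proof of the Optimality Gap Bound for EXOTIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

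\begin{document}

\begin{abstract}
Convex--non-concave min-max problems can be solved globally by a tree search whose nodes are evaluated with an inexact convex solver. Maheshwari, Pimpalkhare and Chatterjee proposed such a method, EXOTIC. Their main theorem bounds its optimality gap after $n$ solver iterations, in two regimes.

We give a short analysis of the same algorithm under the same assumptions. It rests on one counting lemma, valid for any solver error, from which each bound follows by substitution. We obtain both of the announced rates: $\tilde{\mathcal O}(n^{-1/(d+1/\gc)})$ for sublinear solvers and $\tilde{\mathcal O}(n^{-1/d})$ for linear solvers.

In one regime our bound is exactly the printed one. In the other, one term carries an explicit extra factor, which is bounded in $n$ when $d>0$. Examples show that the printed inequality is false there and that the factor is needed.
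\end{abstract}

\maketitle

\section{Introduction}
The value of a min-max problem
\[
\min_{x\in X}\max_{y\in Y} f(x,y)
\]
is hard to compute when $f$ is convex in $x$ but not concave in $y$, since a stationary point need not be close to optimal. The algorithm EXOTIC of Maheshwari, Pimpalkhare and Chatterjee~\cite{MPC} rewrites the problem as the maximization of a function $G$ whose values are those of convex programs. It then maximizes $G$ by optimistic tree search.

Such searches were analyzed for exact evaluations by Munos~\cite{Munos}, and for noisy ones by Grill, Valko and Munos~\cite{GVM}. EXOTIC takes its schedule from the algorithm StroquOOL of Bartlett, Gabillon and Valko~\cite{BGV}. Evaluations with a deterministic bias that shrinks with their cost also appear in multi-fidelity optimization~\cite{SKS,FGV}. The closest work there is that of Fiegel, Gabillon and Valko~\cite{FGV}. They obtain the same exponents, with lower bounds, for a different algorithm called Kometo, and we borrow their use of a general cost-to-bias function.

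The main result of~\cite{MPC} is its Theorem~3.3, on sublinear solvers; its Theorem~3.7 is a companion for linear solvers. Both proofs follow~\cite{BGV}. They track the deepest optimal node for every pair of a depth and a dyadic budget, prove a separate lemma for each kind of solver, and check the hypotheses of these lemmas for four pairs of rounded parameters. This article makes three contributions.

\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item We replace that analysis by a single lemma (Lemma~\ref{lem:main}). Its proof reserves, at each depth, a window of steps with one step for each near-optimal cell. By counting, the optimal cell is expanded before its window closes. Following the optimal cell and counting its competitors is standard~\cite{Munos,BGV}, and such counts are summed over depths already in~\cite{Munos}. What we add is the placement of the windows, which keeps the optimal cell eligible for selection.

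\item We deduce the main theorem and its companion by substitution (Theorems~\ref{thm:sub} and~\ref{thm:lin}), with the rates announced in~\cite{MPC} (Corollary~\ref{cor:rates}).

\item We show that part~(i) of \cite[Theorem~3.3]{MPC} is false as printed, so no proof can give it verbatim. Our version multiplies one of its terms by $2\theta^{1/(d+1/\gc)}$, with $\theta$ explicit. The $2$ cannot be lowered and $\theta$ cannot be dropped (Proposition~\ref{prop:examples}). Part~(ii) is proved exactly as printed. The companion theorem also needs corrections (Remark~\ref{rem:lin}).
\end{enumerate}
No result of~\cite{MPC,BGV,FGV} is used in our proofs.

\medskip
\paragraph{Notations} We write $\N$ for the positive integers, $[1:\ell]$ for $\{1,\dots,\ell\}$, and $]a,b]$ for $\{\tau\in\R: a<\tau\le b\}$. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$, and $\LW$ is the Lambert function (Appendix~\ref{app:lambert}).

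\section{Reformulation of the Min-Max Problem}
Let $X\subset\R^{d_x}$ be nonempty, closed and convex, and let $Y\subset\R^{d_y}$ be nonempty and compact. Let $f$ be continuous, with $f(\cdot,y)$ convex and coercive for each $y\in Y$. For $w=(y_1,\dots,y_{d_x+1})$ in $W:=Y^{d_x+1}$, put
\[
F(x,w):=\max_i f(x,y_i),\qquad G(w):=\min_{x\in X}F(x,w).
\]

\begin{proposition}\label{prop:reform}
The function $G$ attains its maximum $G^*$ on $W$, and
\[
G^*=\min_{x\in X}\max_{y\in Y}f(x,y).
\]
\end{proposition}

This is \cite[Proposition~2.1]{MPC}, where it is derived from semi-infinite programming. Appendix~\ref{app:reform} gives the classical argument by Helly's theorem, whose use for convex payoffs goes back to Bohnenblust, Karlin and Shapley~\cite{BKS}.

\section{Algorithm}
We recall the setting and the algorithm of~\cite{MPC}, and then state the bounds.

\subsection{Optimization Solver}
Started at $z\in X$ and run for $s$ iterations on $F(\cdot,w)$, the solver returns a point $\OPT(w,z,s)\in X$. Because this point is feasible, the estimate $\est(w,z,s):=F(\OPT(w,z,s),w)$ is never below $G(w)$. We suppose that
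\begin{equation}\label{eq:bias}
G(w)\le \est(w,z,s)\le G(w)+\beta(s)\qquad(w\in W,\ z\in X,\ s\in\N)
\end{equation}
for a non-increasing function $\beta$. The two cases treated in~\cite{MPC} are the following.

\begin{assumption}\label{as:sub}
Inequality \eqref{eq:bias} holds with $\beta(s)=\kc s^{-\gc}$, where $\kc,\gc>0$.
\end{assumption}

\begin{assumption}\label{as:lin}
Inequality \eqref{eq:bias} holds with $\beta(s)=\ks\gs^{\,s}$, where $\ks>0$ and $0<\gs<1$.
\end{assumption}

\subsection{Algorithmic Apparatus}
Fix a hierarchical partition of $W$ in which every cell splits into $K\ge2$ cells. The cells are the nodes of a tree whose root $W$ has depth $0$. Each node $u$ has a representative $w_u\in u$ and an initializer $z_u\in X$. To \emph{expand} a node with budget $s$ is to add its children to the search tree, giving each child $u$ the \emph{estimate} $\est_u:=\est(w_u,z_u,s)$ and the \emph{count} $s$.

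Given a total budget $n$, set
\[
H:=h_{\max}:=\left\lfloor\frac{2n}{5K(1+\log n)^2}\right\rfloor .
\]
We take $H\ge 2$, so that every call of the solver has at least one iteration. Ties below are resolved in any way.

\medskip\noindent\textbf{Initialization.} Expand the root with budget $H$.

\medskip\noindent\textbf{Tree expansion.} For $h=1,\dots,H$ in turn, perform one step at each \emph{time} $\tau=h,2h,3h,\dots$ up to $H$. The step at time $\tau$ has budget $\lfloor H/\tau\rfloor$. A leaf of depth $h$ is \emph{eligible} if its count is at least this budget. The step expands, with this budget, an eligible leaf of largest estimate, if there is one. (In the notation of~\cite{MPC}, $\tau=hm$; the clock restarts at each depth.)

\medskip\noindent\textbf{Re-evaluation.} For $q=1,2,4,\dots$ up to $H$, \emph{round $q$} picks a node $u$ of largest estimate among those of count at least $q$, and replaces its estimate by $\est(w_u,z_u,\half)$. At the end, take the picked node of largest estimate, and return its estimate $\hat G_n$ and its representative $\hat w_n$.

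\subsection{Analysis}
We first record that the budget is respected.

\begin{proposition}[{\cite[Proposition~3.1]{MPC}}]\label{prop:budget}
The algorithm uses at most $n$ solver iterations.
\end{proposition}

The count is repeated in Appendix~\ref{app:budget}. The quantity to be bounded is the \emph{optimality gap} $\Gap(n):=G^*-\hat G_n$. Fix a maximizer of $G$, and let $v_h$ be the cell of depth $h$ that contains it.

\begin{assumption}\label{as:reg}
There are $\nu>0$ and $0<\rho<1$ such that $G\ge G^*-\nu\rho^h$ on $v_h$ for every $h\in\N$.
\end{assumption}

\begin{definition}[Near-optimality dimension \cite{GVM,BGV,MPC}]
A cell of depth $h$ is \emph{near-optimal} if it contains a point $w$ with $G(w)\ge G^*-2\nu\rho^h$. Let $N_h$ be the number of such cells. Given $C>1$, the \emph{near-optimality dimension} is the least $d\ge0$ such that $N_h\le C\rho^{-dh}$ for all $h\le H$.
\end{definition}

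Our bounds involve the non-decreasing function
\[
\Theta(t):=\max\Bigl\{1,\ \frac12\sum_{0\le j<\lfloor t\rfloor}\rho^{dj}\Bigr\}
\]
and the positive root $\hat h$ of $2C\hat h\rho^{-d\hat h}=H$. Explicitly,
\begin{equation}\label{eq:hhat}
\rho^{\hat h}=
\begin{cases}
\exp\Bigl(-\frac1d\LW\Bigl(\frac{d\log(1/\rho)H}{2C}\Bigr)\Bigr),& d>0,\\[1ex]
\rho^{H/(2C)},& d=0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:sub}
Let Assumptions~\ref{as:sub} and~\ref{as:reg} hold, and put $D:=d+1/\gc$. Let $\tilde h$ be the positive root of $4C(\kc/\nu)^{1/\gc}\,\tilde h\rho^{-D\tilde h}=H$, and set
\[
\theta:=\Theta(\tilde h),\qquad
\varepsilon_n:=\nu\rho^{\tilde h}
=\nu\exp\biggl(-\frac1D\LW\biggl(\frac{HD\log(1/\rho)}{4C\kc^{1/\gc}\nu^{-1/\gc}}\biggr)\biggr).
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\varepsilon_n\le 2^{\gc}\kc$, then
\[
\Gap(n)\le \frac{\kc}{\half^{\gc}}+2\theta^{1/D}\varepsilon_n .
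\]
\item Otherwise $\Gap(n)\le 2\nu\rho^{\hat h}$, with $\rho^{\hat h}$ as in \eqref{eq:hhat}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:sub}
This is the statement of \cite[Theorem~3.3]{MPC}, apart from the factor $2\theta^{1/D}$ in~(i), whose necessity is shown in Section~\ref{sec:examples}. We have $\theta=1$ if $\rho^d\le1/2$, and $\theta\le 1/(1-\rho^d)$ for every $d>0$. For $d=0$ we have $\theta=\mathcal O(\log n)$.
\end{remark}

The same lemma covers linearly convergent solvers.

\begin{theorem}\label{thm:lin}
Let Assumptions~\ref{as:lin} and~\ref{as:reg} hold, and choose $r\ge1$ such that $\gs^{\,r}\le\rho\min\{1,\nu/\ks\}$. Let $\tilde h$ be the positive root of $4C\tilde h^2\rho^{-d\tilde h}=H$, and set $\theta:=\Theta(\tilde h)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d>0$, then
\[
\Gap(n)\le\ks\gs^{\half}
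+2\nu(r\theta)^{1/d}\exp\biggl(-\frac2d\LW\biggl(\frac d2\log\Bigl(\frac1\rho\Bigr)\sqrt{\frac H{4C}}\biggr)\biggr).
\]
If $d=0$, the same holds with $2\nu\rho^{(H/(4Cr))^{1/3}}$ as the second term.
\item If $\ks\gs\le\nu\rho^{\hat h}$, then $\Gap(n)\le2\nu\rho^{\hat h}$.
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:main}.

\begin{remark}\label{rem:lin}
In \cite[Theorem~3.7]{MPC}, the coefficients $2\nu(r\theta)^{1/d}$ in~(i) and $2\nu$ in~(ii) are printed as $\ks$ and $2\ks$. This cannot hold, since it would force a zero gap for every exact solver. The hypothesis of~(ii) is also different there. Ours is the inequality that the proof in~\cite{MPC} needs, and the printed one is insufficient even when $\ks=\nu$; see Proposition~\ref{prop:examples}(iii). We do not claim that Theorem~\ref{thm:lin} is sharp.
\end{remark}

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as:reg} hold, with $N_h\le C\rho^{-dh}$ at every depth. Then both
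\[
\Bigl|\min_{x\in X}\max_{y\in Y}f(x,y)-\hat G_n\Bigr|\qquad\text{and}\qquad G^*-G(\hat w_n)
\]
are $\tilde{\mathcal O}(n^{-1/(d+1/\gc)})$ under Assumption~\ref{as:sub}. They are $\tilde{\mathcal O}(n^{-1/d})$ under Assumption~\ref{as:lin} if $d>0$.
\end{corollary}

\begin{remark}
The proofs of the two theorems use only \eqref{eq:bias}, Assumption~\ref{as:reg} and the bound on $N_h$. As in~\cite{MPC}, they therefore apply to non-convex--concave problems too, with $G(x)=-\max_{y\in Y}f(x,y)$ on a compact set $X$.
\end{remark}

\section{Hand-crafted Examples}\label{sec:examples}
In the notation of Theorem~\ref{thm:sub}, the bound printed in \cite[Theorem~3.3(i)]{MPC} is
\[
B_n:=\kc\half^{-\gc}+\varepsilon_n .
\]
We test it on the problem $\min_{x\in\R}\max_{y\in[0,1]}(|x|-y)$. An \emph{instance} consists of a partition with representatives, a solver, a budget $n$, and constants for which the relevant assumptions hold.

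\begin{proposition}\label{prop:examples}
This problem has instances of the following kinds, all with $d=0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $c<2$, an instance of Theorem~\ref{thm:sub}(i) with $\theta=1$ and $\Gap(n)>cB_n$.
\item Instances of Theorem~\ref{thm:sub}(i) with $D=1$, with $\theta$ arbitrarily large, and with $\Gap(n)\ge\theta B_n/25$.
\item An instance with $\ks=\nu$ that violates \cite[Theorem~3.7(ii)]{MPC}: it has $\gs<\rho^{\sqrt{H/(4C)}}$ but $\Gap(n)>2\ks\rho^{H/(2C)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}; the upper bounds do not depend on it. In~(iii), the hypothesis of~\cite{MPC} is read at $d=0$ by continuity. The instances have $K=H+1$, which the theorems permit. We have not determined the best factors for a fixed $K$.

\begin{remark}
Parts (i) and (ii) correspond to two steps in \cite[Appendix~F.1]{MPC}. One step treats the estimates of a picked node before and after re-evaluation as the same number, although re-evaluation can lower the estimate. The other compares the nodes expanded first at depth $h$ with $v_h$, although $v_h$ may not yet be eligible when they are chosen.
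\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:reform}}\label{app:reform}
Helly's theorem~\cite{DGK} says that a family of compact convex sets in $\R^{d_x}$ has a common point if any $d_x+1$ members, not necessarily distinct, have one.

The function $G$ is an infimum of continuous functions. Hence it is upper semicontinuous and attains its maximum on the compact set $W$. The sets $\{x\in X:f(x,y)\le G^*\}$, for $y\in Y$, are compact and convex. Those indexed by the entries of any $w\in W$ share a minimizer of $F(\cdot,w)$. By Helly's theorem, some $\bar x\in X$ has $\max_y f(\bar x,y)\le G^*$. Conversely, $G(w)\le F(x,w)\le\max_y f(x,y)$ for all $x\in X$ and $w\in W$. \qed

\section{Proof of Proposition~\ref{prop:budget}}\label{app:budget}
Put $\Lambda:=(1+\log n)^2$, and note that $H\le n$. The three phases use at most
\[
KH+\sum_{h,m=1}^{H}\frac{KH}{hm}+\frac H2(1+\log_2H)
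\le KH\Lambda+KH\Lambda+\frac{H\Lambda}2\le n
\]
iterations. \qed

\section{Proof of Main Results}\label{app:main}

\subsection{The Counting Lemma}
In the lemma, $t$ is a target depth and $\sigma$ is the number of solver iterations that suffices at that depth.

\begin{lemma}\label{lem:main}
Let \eqref{eq:bias} and Assumption~\ref{as:reg} hold. Let $t\ge1$ and $\sigma\ge0$ be real numbers such that $\beta(s)\le\nu\rho^t$ for all $s\in\N$ with $s\ge\sigma$, and
\begin{equation}\label{eq:afford}
2Ct\rho^{-dt}\max\{1,\,2\sigma\Theta(t)\}\le H .
\end{equation}
Then
\[
\Gap(n)\le\nu\rho^t+\max\{\nu\rho^t,\ \beta(\half)\}.
\]
For $t<1$ this conclusion holds with no condition on $\sigma$.
\end{lemma}

\begin{proof}
If the estimate of a node $u$ comes from $s$ iterations, then \eqref{eq:bias} and Assumption~\ref{as:reg} give
\begin{equation}\label{eq:beat}
\est_u\ge\est_{v_h}\quad\Longrightarrow\quad G(w_u)\ge G^*-\nu\rho^h-\beta(s).
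\end{equation}

\emph{Windows.} Let $t\ge1$ and $\ell:=\lfloor t\rfloor$. Let $q$ be the least of $1,2,4,\dots$ with $q\ge\sigma$, so that $\beta(q)\le\nu\rho^t$. We choose intervals $I_1,\dots,I_\ell$ in $]0,H/q]$, with $I_h$ of length at least $hN_h$.
\begin{itemize}[leftmargin=*]
\item If $q=1$, take every $I_h$ to be $]H/2,H]$. This is long enough by \eqref{eq:afford}, and all budgets in it equal $1$.
\item If $q>1$, take $I_h:=\,]T_{h-1},T_h]$, where $T_h:=\sum_{j=1}^{h}jN_j$. These intervals fit, because $q<2\sigma$ and
\[
T_\ell\le C\ell\rho^{-d\ell}\sum_{j=0}^{\ell-1}\rho^{dj}\le 2Ct\rho^{-dt}\,\Theta(t)\le\frac H{2\sigma}.
\]
\end{itemize}
In both cases $I_h$ contains at least $N_h$ steps of depth $h$, each with budget at least $q$, and no budget in $I_{h+1}$ exceeds a budget in $I_h$.

\emph{Counting.} We claim that for $h\in[1:\ell]$, the node $v_h$ is expanded no later than the last step in $I_h$. Its count is at least every budget in $I_h$: for $h=1$ the count is $H$, and for $h>1$ this follows from the claim for $h-1$. So if $v_h$ were still a leaf after $I_h$, it would have been eligible and passed over at $N_h$ steps. The nodes expanded instead are distinct and have counts at least $q$. Since $\beta(q)\le\nu\rho^h$, they are near-optimal by \eqref{eq:beat}. Together with $v_h$ they make $N_h+1$ near-optimal cells, which is impossible.

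\emph{Output.} Thus $v_{\ell+1}$ is created with count at least $q$; in particular $q\le H$. The node $u$ picked in round $q$ has $\est_u\ge\est_{v_{\ell+1}}$ at that moment. Its estimate then comes from at least $q$ iterations, or from $\half$ if it was picked before. Since $\hat G_n$ is at least the final estimate of $u$, \eqref{eq:bias} and \eqref{eq:beat} give
\[
\hat G_n\ge G(w_u)\ge G^*-\nu\rho^{\ell+1}-\max\{\beta(q),\beta(\half)\},
\]
which proves the bound.

For $t<1$, apply this last argument to $v_1$ and the final round, where $q>H/2$. It gives $\Gap(n)\le\nu\rho+\beta(\half)$.
\end{proof}

\begin{remark}
Suppose the budgets are rounded down to powers of two, much as Kometo~\cite{FGV} rounds them to powers of $e$. Then $I_h=\,]H/(2q),H/q]$ serves at every depth, and the lemma and both theorems hold with $1$ in place of $\Theta$.
\end{remark}

In the applications below, the hypotheses of the lemma need checking only when $t\ge1$.

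\subsection{Proof of Theorem~\ref{thm:sub}}
Put $\sigma(t):=(\kc/(\nu\rho^t))^{1/\gc}$, so that $\beta(s)\le\nu\rho^t$ for $s\ge\sigma(t)$. The equation for $\tilde h$ reads
\begin{equation}\label{eq:htilde}
2C\tilde h\rho^{-d\tilde h}\cdot2\sigma(\tilde h)=H,
\end{equation}
and the condition in (i) says that $2\sigma(\tilde h)\ge1$.

(i) Define $t\le\tilde h$ by $\rho^t=\theta^{1/D}\rho^{\tilde h}$. Then $\theta\rho^{-dt}\sigma(t)=\rho^{-d\tilde h}\sigma(\tilde h)$ and $\Theta(t)\le\theta$. Hence
\[
2Ct\rho^{-dt}\max\{1,2\sigma(t)\Theta(t)\}
\le 2C\tilde h\rho^{-d\tilde h}\max\{1,2\sigma(\tilde h)\}=H .
\]
Lemma~\ref{lem:main} gives $\Gap(n)\le\beta(\half)+2\nu\rho^t$, which is the claim.

(ii) Here $2\sigma(\tilde h)<1$, so \eqref{eq:htilde} gives $\hat h<\tilde h$. Hence $\beta(s)\le\kc<\varepsilon_n<\nu\rho^{\hat h}$ for every $s\in\N$. Apply Lemma~\ref{lem:main} with $t=\hat h$ and $\sigma=0$. \qed

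\subsection{Proof of Theorem~\ref{thm:lin}}
(i) For $t\ge1$ and $s\ge rt$, the choice of $r$ gives $\beta(s)\le\nu\rho^t$. With $\sigma=rt$, condition \eqref{eq:afford} becomes
\[
4Cr\,\Theta(t)\,t^2\rho^{-dt}\le H .
\]
If $d>0$, this holds for the $t\le\tilde h$ with $\rho^t=(r\theta)^{1/d}\rho^{\tilde h}$, and $\rho^{\tilde h}$ is the exponential in the statement (Appendix~\ref{app:lambert}). If $d=0$, it holds for $t=(H/(4Cr))^{1/3}$, because $\Theta(t)\le t$.

(ii) Apply Lemma~\ref{lem:main} with $t=\hat h$ and $\sigma=0$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}
By \eqref{eq:bias}, we have $\hat G_n\le G(\hat w_n)+\beta(\half)\le G^*+\beta(\half)$. By Proposition~\ref{prop:reform}, both quantities in the corollary are therefore at most $\max\{\Gap(n),0\}+\beta(\half)$. Now $H$ has order $n/\log^2n$, and part~(i) of each theorem applies for large $n$. The rates follow from \eqref{eq:lambert}, the bounds on $\theta$ in Remark~\ref{rem:sub}, and $\gc\ge1/D$. \qed

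\section{The Lambert Function}\label{app:lambert}
The function $\LW$ is the inverse of $x\mapsto xe^x$ on $[0,\infty[$. For $a,b>0$, multiplying the equation $t\rho^{-at}=b$ by $a\log(1/\rho)$ shows that its root satisfies
\[
\rho^t=\exp\bigl(-\LW(ab\log(1/\rho))/a\bigr).
\]
With $a=d$, $a=D$ and $a=d/2$, this gives the closed forms in \eqref{eq:hhat} and in the two theorems. For $y\ge e$ we have $\LW(y)\le\log y$, and so
\begin{equation}\label{eq:lambert}
e^{-\LW(y)/a}=\Bigl(\frac{\LW(y)}y\Bigr)^{1/a}\le\Bigl(\frac{\log y}y\Bigr)^{1/a}.
\end{equation}

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
Here $W=[0,1]^2$. Call $\mu(w):=\min\{y_1,y_2\}$ the \emph{position} of $w$. Then $F(x,w)=|x|-\mu(w)$, $G=-\mu$ and $G^*=0$. Every cell will be the preimage under $\mu$ of an interval, and we describe cells and representatives by their positions.

\subsection{Construction}
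Fix integers $L\ge1$ and $H\ge C\ge2$, a positive non-increasing function $\beta$, and a small $\delta$ with $0<\delta<\beta(H)$. Put $K:=H+1$. Some $n$ has $h_{\max}=H$, because the sequence $2n/(5K(1+\log n)^2)$ starts below $1$, is unbounded, and has increments below $1$.

Let $v_h:=[0,3^{-h}]$, with representative $3^{-h}$. Its $H$ siblings partition $]3^{-h},3^{1-h}]$. All cells other than the $v_h$ are nondegenerate intervals with interior representatives. With $a:=2\cdot3^{-L-1}$, we require the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For every $h$, at most $C-1$ siblings of $v_h$ have left endpoint at most $2\cdot3^{-h}$.
\item For $h\le L$, some $C-1$ siblings of $v_h$, its \emph{rivals}, have representatives below $3^{-h}+\delta$.
\item All cells disjoint from $v_{L+1}$ have representatives above $a$. The siblings of $v_{L+1}$ have representatives below $a+\delta$.
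\end{enumerate}
To arrange this for $h\le L$, cut $]3^{-h},3^{1-h}]$ at $C-2$ points just above $3^{-h}$, and put the other cuts above $2\cdot3^{-h}$. For $h>L$, put all cuts just above $2\cdot3^{-h}$. When subdividing a cell disjoint from $v_{L+1}$, put all cuts above $a$.

Assumption~\ref{as:reg} holds with $\nu=1$ and $\rho=1/3$, and every maximizer lies in every $v_h$. By (P1), $N_h\le C$ for all $h$, so $d=0$.

The solver returns $x=0$ at the positions $3^{-h}$, and $x=\beta(s)$ elsewhere. It satisfies \eqref{eq:bias}. Siblings have equal counts, and by (P2) each rival of $v_h$ has a larger estimate than $v_h$. Hence $v_h$ can be expanded only after all its rivals.

Suppose that $v_{L+1}$, if created, has count at most $s_0$, where $\beta(s_0)>3^{-L-1}+\delta$. By (P3), each of its $H$ siblings then has estimate above $-a-\delta+\beta(s_0)$, which exceeds the estimate $-3^{-L-1}$ of $v_{L+1}$. There are at most $H$ steps at its depth and at most $H$ rounds, so $v_{L+1}$ is never expanded and never picked. The returned representative therefore lies above $a$, and
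\begin{equation}\label{eq:lower}
\Gap(n)\ge2\cdot3^{-L-1}-\beta(\half).
\end{equation}
In each case below $s_0$ does not depend on $\delta$, so it suffices to check that $\beta(s_0)>3^{-L-1}$.

\subsection{Part (i)}
Take $L=1$, $H=4C$ and $\beta(s)=\kc s^{-\gc}$, with $\kc=5^{\gc}/9$. The node $v_1$ cannot be expanded before time $C$. So we may take $s_0=4$, and $\beta(4)>1/9$.

The equation for $\tilde h$ is $3^{-\tilde h}=\kc\tilde h^{\gc}$, which forces $\tilde h<2$. Hence $\theta=1$ and $\varepsilon_n<2^{\gc}\kc=10^{\gc}/9$, so Theorem~\ref{thm:sub}(i) applies. By \eqref{eq:lower},
\[
\frac{\Gap(n)}{B_n}\ge\frac{2/9-\kc(2C)^{-\gc}}{10^{\gc}/9+\kc(2C)^{-\gc}}
\]
for large $C$. The right side tends to $2\cdot10^{-\gc}$ as $C\to\infty$, and this exceeds $c$ when $\gc$ is small.

\subsection{Part (ii)}
Take $C=2$, $\beta(s)=1/s$ and $H=L^23^L\ge L^4$. Suppose that $v_{L+1}$ is created, and let $hm_h$ be the time at which $v_h$ is expanded. We claim that $m_h\ge h$ for $h\le L$.

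The rival goes first, so $m_h\ge2$, which settles $h\le2$. Let $3\le h\le L$. The rival of $v_h$ was eligible at some time at most $h(m_h-1)$, and by induction its count is at most $\lfloor H/(h-1)^2\rfloor$. Therefore
\[
\Bigl\lfloor\frac H{h(m_h-1)}\Bigr\rfloor
\le\Bigl\lfloor\frac H{(h-1)^2}\Bigr\rfloor
<\Bigl\lfloor\frac H{h(h-2)}\Bigr\rfloor ,
\]
since the last two fractions differ by at least $H/h^4\ge1$. Thus $m_h-1>h-2$, which proves the claim.

We may now take $s_0=H/L^2=3^L$, and \eqref{eq:lower} gives $\Gap(n)\ge(\frac23L^2-3)/H$. The equation for $\tilde h$ is $8\tilde h3^{\tilde h}=H$, so $\tilde h\le2L$ and $\varepsilon_n=8\tilde h/H<1$. Hence Theorem~\ref{thm:sub}(i) applies, with $B_n\le(16L+3)/H$ and $\theta\le L$. For large $L$ we get $\Gap(n)/B_n\ge L/25\ge\theta/25$. Finally, $\theta\to\infty$ as $L\to\infty$, because $\tilde h$ does.

\subsection{Part (iii)}
For a large integer $k$, take $C=2$, $H=k^4$, $L=k^3$ and $\beta(s)=3^{-k^2s}$. Then $\ks=\nu=1$ and $\gs=3^{-k^2}<\rho^{\sqrt{H/8}}$. Every count at depth $L+1$ is at most $s_0=H/L=k$, and $\beta(k)=3^{-L}$. By \eqref{eq:lower},
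\[
\Gap(n)\ge3^{-k^3-1}>2\cdot3^{-k^4/4}=2\ks\rho^{H/(2C)} .
\]
This completes the proof. \qed

\end{document}
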